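\documentclass[a4paper,10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,mathrsfs,parskip}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{propo}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}

\renewcommand{\Re}{{\rm Re}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Prob}{{\mathbb P}}
\newcommand{\Exp}{{\mathbb E}}
\newcommand{\lt}{{\mathscr L}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\pf}{\noindent{\it Proof}. }

\begin{document}
\title[Eigenvalues of twisted transfer operators]{Randomly twisted transfer operators and eigenvalue statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study analytic transfer operators with a fixed number $d\geq 2$ of contracting branches, twisted by independent uniform $N\times N$ permutation matrices. When the branches are injective, we prove that the eigenvalue counting measure, divided by $N$, converges away from the origin to an absolutely continuous Brown measure. This settles a conjecture of Naud for injective branches and gives a Weyl law for the eigenvalues. Without injectivity, absolute continuity can fail. The main step is a lower bound of order $1/N$ for the least singular value of each irreducible block, at all but a discrete set of points of the bulk.
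\end{abstract}

\subjclass[2020]{37C30, 60B20, 46L54}
\keywords{Ruelle eigenvalues, Transfer operators, Random permutations, Brown measure}
\maketitle
\tableofcontents

\section{Setting and introduction}
The eigenvalues of a transfer operator determine rates of mixing and zeros of dynamical zeta functions. For analytic expanding systems, the operator is trace class on suitable spaces of holomorphic functions \cite{Ruelle,BJ}. Passing to a finite cover twists it by permutation matrices, and this is how resonance free regions were found for random covers of Schottky surfaces \cite{MN,CMN}. In this paper we determine the distribution of the eigenvalues in the regions where they do occur, for the model considered by Naud in \cite{Naud}.

Fix an integer $d\geq 2$ and a bounded simply connected domain $\Omega_0\subset\C$ with $C^2$ boundary. We are given holomorphic maps $\gamma_j:\Omega_0\to\Omega_0$ and holomorphic weights $G_j:\Omega_0\to\C$, for $j=1,\ldots,d$, such that:
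\begin{enumerate}
\item The $\gamma_j$ and $G_j$ extend continuously to $\overline{\Omega_0}$.
\item The closure of each $\gamma_j(\Omega_0)$ lies in $\Omega_0$.
\end{enumerate}
Let $T_jf=e^{G_j}f\circ\gamma_j$ act on the Bergman space $H^2(\Omega_0)$. In \cite{Naud} the weights are $G_j=G\circ\gamma_j$. Let $\sigma_1,\ldots,\sigma_d$ be independent uniform permutations of $\{1,\ldots,N\}$, set $U_jF=F\circ\sigma_j$, and put
$$\lt_N=\sum_{j=1}^d T_j\otimes U_j.$$
Eigenvalues are always counted with algebraic multiplicity.

\noindent{\bf A typical example}. On the disc $D(1,3/2)$, the branches $\gamma_j(z)=1/(j+z)$ with weights $e^{G_j(z)}=(j+z)^{-2s}$ give Mayer's operator for continued fractions with digits at most $d$. These branches are injective.

Naud proved Weyl laws for the singular values of $\lt_N$, and showed that at most $CrN$ eigenvalues have modulus $\geq 1/r$. He conjectured \cite[Conjecture 1.2]{Naud} that the expected counting measure of the eigenvalues, divided by $N$, converges on $\C^*$ to an absolutely continuous measure.

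To describe the limit, let $\lambda$ be the left regular representation of the free group $\mathbb{F}^d=\langle a_1,\ldots,a_d\rangle$, and set
$$\lt_\infty=\sum_{j=1}^dT_j\otimes\lambda(a_j),\qquad \tau\Big(\sum_\gamma B_\gamma\otimes\lambda(\gamma)\Big)=\Tr(B_{Id}).$$
If $\tau|K|<\infty$, the Fuglede-Kadison determinant is given by $\log\Delta(I+K)=\tau\log|I+K|$. We use the following facts from \cite{Brown}. The determinant is multiplicative, satisfies $\Delta(I+KK')=\Delta(I+K'K)$, and factors over the diagonal blocks of a triangular operator. Its logarithm is subharmonic along holomorphic families. Multiplying the $\lambda(a_j)$ by phases preserves $\tau$, so
$$\Phi(t):=\log\Delta(I-z\lt_\infty),\qquad |z|=e^t,$$
is a well defined convex function of $t$. It vanishes near $-\infty$. The Brown measure of $\lt_\infty$ is the rotation invariant measure $\nu$ on $\C^*$ with $\nu\{|\zeta|>e^{-t}\}=\Phi'(t-)$. It has bounded support and is locally finite in $\C^*$.

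\begin{thm}\label{main}
Assume that $d\geq2$ and that each $\gamma_j$ is injective. Then $\nu$ is absolutely continuous, and for every $\varphi\in C_c(\C^*)$,
$$\lim_{N\to\infty}\Exp\,\Big|\frac1N\sum_{\zeta\in\mathrm{Sp}(\lt_N)}\varphi(\zeta)-\int\varphi\,d\nu\Big|=0 .$$
\end{thm}

Some hypothesis on the branches is needed: the conjecture fails for $\gamma_1(z)=z/2$ and $\gamma_2(z)=z^2/2$, see \S6. For a word $w$ in the letters $1,\ldots,d$, let $T_w$ be the corresponding product, and put
$$\rho=\lim_{n\to\infty}\Big(\sum_{|w|=n}\Vert T_w\Vert_2^2\Big)^{1/2n}.$$
By bounded distortion, $2\log\rho$ is the topological pressure of the weights $2\Re\, G_j$.

\begin{cor}\label{weyl}
Under the hypotheses of Theorem \ref{main}, for every $r>0$,
$$\frac1N\#\{\zeta\in\mathrm{Sp}(\lt_N):|\zeta|\geq 1/r\}\longrightarrow\Phi'(\log r)\quad\text{in }L^1(\Prob).$$
The limit is positive exactly when $r>1/\rho$. For large $r$ it lies between two positive multiples of $\log r$.
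\end{cor}

Earlier results of this kind concern finite matrices. Sums of Haar unitaries were treated in \cite{BD}, with the limit computed in \cite{HL}. Sums of a growing number of permutation matrices were treated in \cite{BCZ}, and sparse i.i.d.\ matrices in \cite{SSS}. For polynomials in Gaussian matrices, or in matrices whose entries have bounded densities, see \cite{Han1,CKMYZ,Han2}. The closest work is by He and Huang \cite{HH}, who proved the oriented Kesten-McKay law for random regular digraphs of fixed degree. They bound the least singular value from below by $e^{-cN}$ at Gaussian rational shifts, using a rank one perturbation and the integrality of the matrix.

In our setting there is no arithmetic structure, and a transposition changes $\lt_N$ by an operator of infinite rank. Truncating the $T_j$ does not remove the difficulty, since the truncation error must be smaller than the singular value that we want to bound.

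We work with an abstract class of coefficients. A tuple $(T_1,\ldots,T_d)$ of operators on a separable Hilbert space $\Hs\neq\{0\}$ is called {\it admissible} if $d\geq 2$ and:
\begin{enumerate}
\item The singular values of each $T_j$ decay exponentially.
\item Each $T_j$ is injective with dense range.
\item The only common closed invariant subspaces are $\{0\}$ and $\Hs$.
\end{enumerate}
We define $\lt_N,\Phi,\nu,\rho$ as before. The {\it bulk} is the set of $z\in\C^*$ with $\Phi'(\log|z|)\notin\Z$.

\begin{propo}\label{ac}
For an admissible tuple, $\Phi$ is $C^1$, and $\Phi'$ is locally Lipschitz on the set where it is not an integer. In particular $\nu$ is absolutely continuous, and its image under $\zeta\mapsto1/\zeta$ is carried by the bulk.
\end{propo}

\begin{thm}\label{lsv}
Let $(T_j)$ be admissible, and let $z\in\C^*$ and $t=\log|z|$.
\begin{enumerate}
\item For every $\epsilon>0$, we have $N^{-1}\log|\det(I-z\lt_N)|\leq\Phi(t)+\epsilon$ with probability tending to $1$.
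\item If $z$ is in the bulk and $I-z\sum_jT_j$ is invertible, then
$$\lim_{\epsilon\to0}\limsup_{N\to\infty}\Prob\big(s_{\min}(I-z\lt_N)\leq\epsilon/N\big)=0,$$
and $N^{-1}\log|\det(I-z\lt_N)|\to\Phi(t)$ in probability.
\end{enumerate}
\end{thm}

For $\Hs=\C$ and $T_j=1$, part (2) applies to $U_1+\ldots+U_d-\zeta$ for every $0<|\zeta|<\sqrt d$.

Let us deduce from these two statements that the conclusion of Theorem \ref{main} holds for admissible tuples. The functions $f_N(z)=N^{-1}\log|\det(I-z\lt_N)|$ are subharmonic, with $f_N(0)=0$ and $f_N\leq C|z|$. They are therefore relatively compact in $L^1_{loc}$. Set $f_\infty(z)=\Phi(\log|z|)$.

By Theorem \ref{lsv} and Fubini, every subsequence has a further subsequence along which, almost surely, each limit $f$ satisfies $f\leq f_\infty$, with equality almost everywhere on the bulk. The bulk is open and carries the Riesz measure of $f_\infty$. Hence $f-f_\infty$ is subharmonic on $\C$ and bounded above, so it is constant. The Riesz measures of $f_N$ thus converge in probability to that of $f_\infty$. The deterministic bound $CrN$ on the number of eigenvalues gives convergence in $L^1(\Prob)$.

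{\bf Organization of the paper.} In \S2 we split the transfer operator into admissible blocks, which completes the deduction of Theorem \ref{main}. In \S3 we prove Proposition \ref{ac} from the resolvent equations on a tree. Related uses of positive maps appear in \cite{EH,CKMYZ}.

In \S4 we show that almost null vectors of $I-z\lt_N$ are delocalized and Gaussian, and that left and right ones are independent. Combining an entropy inequality with a heat flow is the idea of Backhausz and Szegedy \cite{BS}, see also \cite{DM}. We need a version with operator coefficients and polynomial rates.

In \S5 we count small singular values, and then remove the smallest ones by composing $\sigma_1$ with a short cycle. Pairing a left null vector with a right null vector of a switched matrix is also a step in \cite{HH}. The Weyl law and two examples are in \S6.

{\bf Related questions.} We do not decide whether the eigenvalues still converge to $\nu$ when some branch is not injective. Transfer operators of Schottky groups involve the inverses of the generators and have non-injective coefficients, so they are not covered either.

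\section{Reduction to admissible tuples}
\begin{propo}\label{reduction}
Assume that the $\gamma_j$ are injective. There is a finite or infinite sequence of admissible tuples $T^{(i)}$ with the following property. For each $r>0$, finitely many of them account for all the zeros of $\det(I-z\lt_N)$ in $|z|\leq r$, for all $N$, and $\Phi$ is the sum of their functions $\Phi^{(i)}$ for $t\leq\log r$. Moreover $\rho=\max_i\rho^{(i)}$.
\end{propo}
\pf Choose a Jordan domain $\Omega$ with $\overline{\gamma_j(\Omega_0)}\subset\Omega$ and $\overline\Omega\subset\Omega_0$. Each $T_j$ factors through the restriction to $\Omega$. We may therefore work on $\Hs=H^2(\Omega)$ without changing the determinants or $\rho$. The $T_j$ are injective, and their singular values decay exponentially \cite{BJ}.

The map $\gamma_j$ has a unique fixed point $p_j$, with multiplier $0<|m_j|<1$. Let $\phi_j$ be its Koenigs function, which is univalent on $\Omega_0$, and put $h_j=\prod_{n\geq0}e^{G_j\circ\gamma_j^n-G_j(p_j)}$. Then
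$$T_j(h_j\phi_j^n)=e^{G_j(p_j)}m_j^n\,h_j\phi_j^n .$$
These eigenfunctions span a dense subspace by Runge's theorem, so $T_j$ has dense range.

Write $f=h_j\sum_nc_{j,n}(f)\phi_j^n$ near $p_j$. The functionals $c_{j,n}$, $n\geq 0$, separate points and are eigenvectors of the transpose of $T_j$, with distinct eigenvalues. Let $V$ be a closed $T_j$-invariant subspace on which $c_{j,n}\neq0$. The compact operator $T_j|_V$ then has the corresponding eigenvalue, so $h_j\phi_j^n\in V$.

Suppose first that two fixed points differ, say $p_1\neq p_2$. Let $V$ be a common closed invariant subspace of infinite dimension. It contains $h_2\phi_2^n$ for infinitely many $n$. Since $\log\phi_2$ is a local coordinate at $p_1$, a Vandermonde determinant shows that $V$ realizes every finite jet at $p_1$. Thus $V$ contains every $h_1\phi_1^n$, and $V=\Hs$.

So all proper invariant subspaces have finite dimension. Starting from $V_0=\{0\}$, let $V_{i+1}$ be a minimal invariant subspace strictly containing $V_i$. This chain either ends at $\Hs$ or has dense union. As $T_jV_i=V_i$ when $\dim V_i<\infty$, the tuples induced on $V_{i+1}/V_i$ are admissible.

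If all the fixed points equal $p$, use instead the decreasing chain of spaces of functions vanishing to order $i$ at $p$. The quotients have dimension one, and $T_j$ acts on them by $e^{G_j(p)}m_j^i\neq0$.

In both cases the $T_j$ are block triangular. By compactness, the norm of the block left after removing the first $i$ quotients tends to $0$. Once it is less than $1/(dr)$, this block gives no zeros in $|z|\leq r$. It does not contribute to $\Phi$ either, because $\tau$ vanishes on positive words.

Finally, $\rho^2$ is the spectral radius of the compact map $Z\mapsto\sum_jT_jZT_j^*$. This map is also block triangular, and by Cauchy-Schwarz its diagonal blocks have spectral radii at most $\rho^{(i)}\rho^{(i')}$, with equality for $i=i'$. $\square$

Theorem \ref{main} is now reduced to Proposition \ref{ac} and Theorem \ref{lsv}. In \S\S3--5 the tuple is admissible, and constants may depend on it and on $z$.

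\section{The limit operator}
\subsection{Equations on the tree}
Set $A_0=I$, $A_j=-zT_j$ for $j\geq1$, and $\sigma_0=Id$. The operator $M=I-z\lt_N$ acts by
$$(Mu)(y)=\sum_{j=0}^dA_ju(\sigma_jy).$$
Consider the bipartite graph in which an edge of colour $j$ joins the row $y$ to the column $\sigma_jy$. For $\lt_\infty$ this graph is the $(d+1)$-regular tree. Exchanging rows with columns and $A_j$ with $A_j^*$ preserves all our hypotheses. We use this symmetry freely.

For $0<\eta\leq1/2$, choose an orthogonal projection $\Pi_\eta$ onto a subspace $\Hs_\eta$ of dimension $k\leq C\log(1/\eta)$, such that $\Vert T_j-\Pi_\eta T_j\Pi_\eta\Vert_1\leq\eta^{10}$. In all formulas on $\Hs_\eta$, the $A_j$ stand for their compressions, and $M_\eta$ is the compressed operator.

On the tree, let $g$ be the diagonal block of $\eta(M_\eta^*M_\eta+\eta^2)^{-1}$ at a column. Let $g'$ be that of $\eta(M_\eta M_\eta^*+\eta^2)^{-1}$ at a row. Then $\Tr\, g=\Tr\, g'$. Let $X_j$ and $Y_j$ be the same blocks after deleting the edge of colour $j$ at that vertex. With $\alpha_j=A_j^*Y_jA_j$ and $\beta_j=A_jX_jA_j^*$, Schur's complement formula gives
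\begin{equation}\label{cavity}
g^{-1}=\eta+\sum_{i=0}^d\alpha_i=X_j^{-1}+\alpha_j,\qquad g'^{-1}=\eta+\sum_{i=0}^d\beta_i=Y_j^{-1}+\beta_j .
\end{equation}
Also, for a column $x$,
\begin{equation}\label{variational}
\langle\xi,\alpha_j\xi\rangle=\min\big\{\eta^{-1}\Vert M_\eta w\Vert^2+\eta\Vert w\Vert^2\ :\ w(x)=\xi\big\},
\end{equation}
where both norms are taken over the branch beyond the edge of colour $j$ at $x$.

Put $\Phi_\eta(t)=\frac12\tau\log(M_\eta^*M_\eta+\eta^2)$, a convex function of $t$. The function
\begin{equation}\label{reglog}
x\mapsto(1+\eta^2)\log\frac{x+\eta^2}{1+\eta^2}
\end{equation}
decreases to $\log x$ as $\eta\to0$. Its trace at $M^*M$ is $O(\eta^{-2})$-Lipschitz in the coefficients, for the trace norm. Hence $\Phi_\eta\to\Phi$. We have the Bethe formula
$$2\Phi_\eta=-\log\det g-\log\det g'-\sum_{j=0}^d\log\det(1+X_j\alpha_j).$$
Indeed, fix the compression and view the right side as a function of $\eta$, $X_j$ and $Y_j$, through the first equalities in (\ref{cavity}). It is stationary in $X_j$ and $Y_j$. So both sides have derivative $2\Tr\, g$ in $\eta$, and both equal $2k\log\eta+o(1)$ at infinity.

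Differentiating in $t$ instead, and using Woodbury's identity, we get
\begin{equation}\label{Pj}
\Phi_\eta'=\sum_{j=1}^d\Tr\, P_j,\qquad P_j:=g\alpha_j,\qquad P_j-P_j^2=gA_j^*g'A_j .
\end{equation}
The spectrum of $P_j$ lies in $[0,1]$. Introduce the Hermitian form
$$Q(u_0,\ldots,u_d)=\sum_{j=0}^d\langle u_j,X_j^{-1}u_j\rangle+\eta^{-1}\Big\Vert\sum_{j=0}^dA_ju_j\Big\Vert^2 .$$
Under the Gaussian density proportional to $e^{-Q}$, each $u_j$ has covariance $g$, and $\sum_jA_ju_j$ has covariance at most $\eta$. Moreover
$$\Exp[u_2\,|\,u_1]=Ju_1,\qquad J:=-X_2A_2^*Y_1A_1 .$$
The Bethe formula can be rewritten as
\begin{equation}\label{bethe}
2\Phi_\eta-k\log\eta=\log\det Q+d\log\det g .
\end{equation}

\subsection{Uniform bounds}
For positive operators, $Z\asymp Z'$ means $cZ\leq Z'\leq CZ$. When taking limits, we extend $g,g',X_j,Y_j$ by zero to $\Hs$.

\begin{lem}\label{bounds}
Let $t$ stay in a compact set and let $\eta\to0$.
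\begin{enumerate}
\item The trace of $g$ is bounded, and $g\asymp\eta+\sum_{j\geq1}A_jgA_j^*$. The symmetric statement holds for $g'$.
\item Suppose that $\Phi'_\eta(t)$ stays away from $\Z$. Then $g,g'$ and $X_j,Y_j$ for $j\geq1$ are relatively compact in trace norm, and all their limits are injective. For $j\geq1$,
$$g\asymp X_j\asymp Y_0^{-1},\qquad g'\asymp Y_j\asymp X_0^{-1}.$$
\end{enumerate}
\end{lem}
\pf Let $\Sigma$ be the covariance of $(u_1,\ldots,u_d)$. The block of $Q$ corresponding to $u_0$ is at least $\eta^{-1}$. By (\ref{bethe}),
$$d\log\det g-\log\det\Sigma\leq2\Phi_\eta\leq C.$$
After normalizing the diagonal blocks of $\Sigma$ to the identity, this says that its eigenvalues $x$ satisfy $\sum(x-1-\log x)\leq C$. Hence $\Sigma\asymp g\oplus\ldots\oplus g$. Now $u_0+\sum_{j\geq1}A_ju_j$ has covariance at most $\eta$, and $g\geq c\eta$. The comparison in (1) follows. In particular $\Vert g\Vert\leq\Tr\, g\leq C(k\eta+\Vert g\Vert)$.

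Along a sequence with $\Vert g\Vert\geq c$, the comparison shows that $g/\Vert g\Vert$ is relatively compact in trace norm. Any limit $\hat g$ is non-zero and satisfies $A_j\hat gA_j^*\leq C\hat g$. Its kernel is invariant under the $A_j^*$, so $\hat g$ is injective. The same holds for $g'$.

By (\ref{cavity}), $g\leq X_0\leq g'^{-1}$, so $\Vert g'^{1/2}g^{1/2}\Vert\leq1$. If $\Tr\, g=\Tr\, g'$ were unbounded, we would get $\hat g'^{1/2}\hat g^{1/2}=0$ for two injective operators. This proves (1).

If $\Vert g\Vert\to0$, then $\Tr(P_j-P_j^2)\to0$, so $\Phi'_\eta$ approaches $\Z$. In case (2) we therefore have $\Vert g\Vert,\Vert g'\Vert\geq c$, and the limits of $g$ and $g'$ are injective. For distinct $i,j\geq1$ we have
$$g\leq X_j\leq\eta+\sum_{l\geq1}A_lX_lA_l^*,\qquad X_j^{-1}\geq A_i^*g'A_i .$$
Suppose that $\max_{j\geq1}\Vert X_j\Vert$ is unbounded. Dividing by it, the first inequality gives a non-zero limit $\hat X_j$ for some $j$. The second gives $A_i\hat X_j=0$, which is impossible. So the $X_j$ are bounded, hence relatively compact, and likewise the $Y_j$. The last comparisons follow from $g^{-1}=X_j^{-1}+\alpha_j=Y_0+X_0^{-1}$, since $X_j$, $\alpha_j$, $X_0^{-1}$ and $Y_0^{-1}$ are bounded. $\square$

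In case (2), let $Z$ be one of $g^{1/2}$, $J$, $g'^{1/2}A_i$ with $i\geq0$, or $Y_i^{1/2}A_i$ with $i\geq1$. These operators are relatively compact in norm, with injective limits. Let $A$ be a compact operator. By weak compactness of the unit ball, for each $\epsilon>0$ there is $K$ such that, for small $\eta$,
\begin{equation}\label{compact}
\Vert A\xi\Vert\leq K\Vert Z\xi\Vert+\epsilon\Vert\xi\Vert,\qquad\Vert A\xi\Vert\leq K\Vert ZA\xi\Vert+\epsilon\Vert\xi\Vert .
\end{equation}

\subsection{Absolute continuity}
\begin{lem}\label{second}
Under the hypothesis of Lemma \ref{bounds}(2), $\Phi_\eta''(t)$ is bounded.
\end{lem}
\pf By (\ref{Pj}), it suffices to bound the derivative $f=(\dot X_j,-\dot Y_j)_{j\geq1}$ with respect to $t$. The operators
$$E_j=X_jY_0=1-X_j\Big(\eta+\sum_{i\neq0,j}\alpha_i\Big)$$
are bounded. Differentiating (\ref{cavity}) gives $f=\mathcal Bf+O(1)$ in trace norm. Here $\mathcal B$ sends $(x_j,y_j)_{j\geq1}$ to the tuple with components
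$$E_j\Big(\sum_{i\geq1}A_ix_iA_i^*\Big)E_j^*+X_j\Big(\sum_{i\neq0,j}A_i^*y_iA_i\Big)X_j,$$
together with the symmetric expressions.

Suppose that $f$ is unbounded. Along a subsequence, all the coefficients converge, and $f/\Vert f\Vert$ converges in trace norm to a non-zero fixed point of the limiting map $\mathcal B$. We now work with these limits, for which $\eta=0$. The tuple $e=(X_j,Y_j)_{j\geq1}$ is a fixed point. It corresponds to the variation $\dot g=g$, $\dot g'=-g'$, which contradicts $\Tr\, g=\Tr\, g'$. So it is enough to prove that every fixed point is a multiple of $e$.

The map $\mathcal B$ is positive and compact on tuples of compact self-adjoint operators. Call a tuple {\it dominated} if it lies between two multiples of $e$. Dominated tuples are dense and have bounded orbits. The Riesz projection for the eigenvalues of modulus $\geq1$ has finite rank, so it maps them onto its range. It follows that every fixed point is the Ces\`aro limit of a dominated orbit, and is itself dominated.

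For distinct $i,j\geq0$, put $K_{ji}=X_j^{1/2}A_i^*Y_i^{1/2}$ and $K'_{ji}=Y_j^{1/2}A_iX_i^{1/2}$. Although $X_0$ and $Y_0$ are unbounded, these extend to bounded operators, and $K_{j0},K'_{j0}$ are invertible, by Lemma \ref{bounds}. Write a fixed point as $x_j=X_j^{1/2}\hat x_jX_j^{1/2}$ and $y_j=Y_j^{1/2}\hat y_jY_j^{1/2}$. We obtain a bounded solution of
$$\hat x_j=\sum_{i\neq j}K_{ji}\hat y_iK_{ji}^*,\qquad\hat y_j=\sum_{i\neq j}K'_{ji}\hat x_iK_{ji}'^*,\qquad0\leq j\leq d,$$
where the equations for $j=0$ define $\hat x_0$ and $\hat y_0$. The right sides define a unital completely positive map $\Theta$.

Let $w_j=X_j^{-1/2}g\alpha_jgX_j^{-1/2}$, and define $w'_j$ symmetrically. These are injective trace class operators. With $p_i=Y_i^{1/2}A_igA_i^*Y_i^{1/2}$, the equations (\ref{cavity}) give
$$\sum_{j\neq i}K_{ji}^*w_jK_{ji}=p_i-p_i^2=w_i' .$$
So $\Theta$ preserves a faithful positive functional. At a fixed point $h=(\hat x_j,\hat y_j)$, the components of $\Theta(h^2)-h^2$ are the positive operators
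$$\sum_{i\neq j}(\hat x_jK_{ji}-K_{ji}\hat y_i)(\hat x_jK_{ji}-K_{ji}\hat y_i)^*$$
and their symmetric versions. They must vanish. Hence $\hat x_jK_{ji}=K_{ji}\hat y_i$ and $\hat y_jK'_{ji}=K'_{ji}\hat x_i$. These relations pass to spectral projections, so we may assume that $h$ is a projection.

Since $K_{j0}$ is invertible, the operators $X_j^{1/2}\hat x_j$ for $j\geq1$ and $Y_0^{-1/2}\hat y_0$ all have the same range. Let $V$ be its closure. The identity $Y_0^{-1/2}\hat y_0Y_0^{-1/2}=\sum_{j\geq1}A_jx_jA_j^*$ shows that $V$ is invariant. If $\hat x_2\neq0$, then $V=\Hs$, and
$$\hat x_2X_2^{1/2}A_1^*Y_1^{1/2}(1-\hat y_1)=0$$
forces $\hat y_1=1$. The same argument for $1-h$ shows that $\hat x_2\neq1$ forces $\hat y_1=0$. So $\hat x_2$ and $\hat y_1$ are both $0$ or both $1$. Using $K_{j0}$ and $K'_{j0}$, we conclude that $h$ is $0$ or $1$. $\square$

\noindent{\it Proof of Proposition \ref{ac}}. If $\Phi'$ had a jump, the continuous functions $\Phi'_\eta$ would cross a fixed closed interval containing no integer in a time tending to $0$. This contradicts Lemma \ref{second}. So $\Phi$ is $C^1$, and $\Phi'_\eta\to\Phi'$ locally uniformly. The Lipschitz bound follows from the same lemma. Finally, the measure $d\Phi'$ gives no mass to any of the level sets $\{\Phi'=n\}$. $\square$

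\section{Almost null vectors and Gaussian waves}
\subsection{Typical permutations}
Let $\eta_N$ be a dyadic number within a factor $2$ of $\exp(-(\log N)^{1/4})$. Label the rows and columns by letters of a finite alphabet. The {\it star} of a vertex consists of that vertex and its neighbours, ordered by colour. The {\it type} of the labelling is the pair of empirical laws of the labels on row stars and on column stars. Its Bethe entropy is
$$\mathsf B=H(\text{row star})+H(\text{column star})-\sum_{j=0}^dH(\text{edge of colour }j).$$

\begin{lem}\label{typical}
Fix $z$. With probability $1-O(N^{-c})$ the following hold. We then call $\sigma=(\sigma_j)$ typical.
\begin{enumerate}
\item For all dyadic $\eta\in[\eta_N^3,1/2]$, the quantities $N^{-1}\log\det(M_\eta^*M_\eta+\eta^2)$ and $N^{-1}\Tr\,\eta(M_\eta^*M_\eta+\eta^2)^{-1}$ are within $N^{-1/4}$ of $2\Phi_\eta$ and $\Tr\, g$ respectively.
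\item For an alphabet of size at most $\exp((\log N)^{2/3})$, each type is realized by at most $\exp(N\mathsf B+\sqrt N)$ labellings.
\item Every subgraph with $s\leq N/C$ vertices has at most $s+Cs/\log(N/s)$ edges.
\item For all but $\sqrt N$ vertices, the ball of radius $c\log N$ is a tree.
\end{enumerate}
\end{lem}
\pf We use \cite[Corollary 7.2]{CGTV}, in the form recalled in \cite[\S5.3]{Naud}. Take a self-adjoint element of $\mathcal M_k(\C)[\mathbb F^d]$ with bounded degree and bounded norm in all unitary representations. For a smooth function $f$, the expected trace of $f$ of its permutation model, divided by $N$, is within $Ck\Vert f\Vert_{C^5}/N$ of the value given by $\tau$. The trivial representation contributes an error of the same size. A transposition changes $M_\eta$ by rank at most $k$, so (1) follows from Azuma's inequality.

For (2) and (3), relabel the rows at random, so that $\sigma_0$ is uniform too. The expected number of labellings of a given type is the product of the multinomial coefficients of the two star laws, divided by those of the $d+1$ edge laws, as in \cite{Bowen,BS}. It is therefore at most $\exp(N\mathsf B+N^{o(1)})$. There are $\exp(N^{o(1)})$ types, and Markov's inequality gives (2).

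The expected number of subgraphs with $s$ vertices and $s+r$ edges is at most $C^s(s/N)^r$. This gives (3). Part (4) is the usual first moment bound for short cycles. $\square$

Part (1) and the properties of (\ref{reglog}), with $\eta=\eta_N$, prove Theorem \ref{lsv}(1). From now until the end of \S5, the point $z$ satisfies the hypotheses of Theorem \ref{lsv}(2). Lemma \ref{bounds}(2) then applies for all small $\eta$.

Write $\Vert u\Vert_N^2=N^{-1}\sum_x\Vert u(x)\Vert^2$. Fix $n$. We consider $n$-tuples $u=(u^i)$ and $v=(v^i)$ of $\Hs$-valued functions, on the columns and on the rows respectively, such that
\begin{equation}\label{null}
\Vert u\Vert_N+\Vert v\Vert_N\leq C,\qquad\Vert Mu\Vert_N+\Vert M^*v\Vert_N\leq C\eta .
\end{equation}
Let $y$ be a uniform row, and put $\mathbf u=u(\sigma_1y)$ and $\mathbf v=v(y)$. The goal of this section is the following.

\begin{propo}\label{waves}
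Let $\sigma$ be typical and $N$ large. Assume (\ref{null}), with a dyadic $\eta\in[\eta_N,\eta_0]$, where $\eta_0$ is a small constant.
\begin{enumerate}
\item There is $c>0$ with the following property. Put $R=\eta^{-c}$ and $\tilde\xi=\xi\min(1,R/\Vert\xi\Vert)$. Then all the $\tilde{\mathbf u}^i$ and $\tilde{\mathbf v}^i$ have bounded fourth moments, and
$$\big|\Exp\,\langle\tilde{\mathbf u}^1,\tilde{\mathbf u}^2\rangle\langle\tilde{\mathbf v}^2,\tilde{\mathbf v}^1\rangle-\Exp\langle\tilde{\mathbf u}^1,\tilde{\mathbf u}^2\rangle\,\Exp\langle\tilde{\mathbf v}^2,\tilde{\mathbf v}^1\rangle\big|\leq C/R .$$
\item Let $\eta=\eta_N$ and $N\to\infty$. Then $(\mathbf u,\mathbf v)$ is tight, and its squared norm is uniformly integrable. Every limit law is a centered Gaussian on the underlying real space, under which $\mathbf u$ and $\mathbf v$ are independent. Each component $\mathbf u^i$ or $\mathbf v^i$ of the limit either vanishes or is carried by no proper closed complex subspace.
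\end{enumerate}
\end{propo}

\subsection{An entropy inequality}
Project $u$ and $v$ on $\Hs_\eta$. This changes them by $O(\eta)$ and gives (\ref{null}) for $M_\eta$. Let $\omega$ be the Gaussian field on the graph with density proportional to $e^{-\mathcal E}$, where
$$\mathcal E(u,v)=\eta^{-1}\big(\Vert M_\eta u\Vert^2+\Vert M_\eta^*v\Vert^2\big)+\eta\big(\Vert u\Vert^2+\Vert v\Vert^2\big).$$
Its covariance lies between $c\eta$ and $\eta^{-1}$, and $\Exp\Vert\omega\Vert_N^2\leq C$ by Lemma \ref{typical}(1). Write $\omega=\omega'+\omega''$, where $\omega''$ is an independent white noise of variance $\eta^2$.

Let $S$ denote a row star ($S=r$), a column star ($S=c$), or an edge of colour $j$ ($S=j$). Let $W_S$ be the value of $(u,v)+\eta^{1/4}\omega$ on a uniformly chosen such object. If a star has a repeated vertex, we use independent copies of $\omega''$ in its different slots. This affects a proportion $O(N^{-1/2})$ of the stars. Both $W_r$ and $W_c$ have the $W_j$ as edge marginals.

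From now on, $(u_0,\ldots,u_d,v)$, $(u,v_0,\ldots,v_d)$ and $(u,v)$ denote the coordinates of these random vectors. On a row star, $\Exp\Vert\sum_jA_ju_j\Vert^2\leq C\eta$. Define forms, summed over the $n$ components, by
$$q_j=\langle u,g^{-1}u\rangle+\langle v,g'^{-1}v\rangle,\qquad q_r=Q(u_0,\ldots,u_d)+\langle v,g'^{-1}v\rangle,$$
and define $q_c$ symmetrically. Let $\Gamma_S$ be an independent Gaussian vector with density proportional to $e^{-q_S}$. Both $\Gamma_r$ and $\Gamma_c$ have the $\Gamma_j$ as edge marginals. On the edge $j$, put
$$q_{r,j}=\langle u,X_j^{-1}u\rangle+\langle v,\beta_jv\rangle,\qquad q_{c,j}=\langle u,\alpha_ju\rangle+\langle v,Y_j^{-1}v\rangle .$$
By (\ref{cavity}),
\begin{equation}\label{split}
q_j=q_{r,j}+q_{c,j},\qquad q_r\geq\sum_jq_{r,j},\qquad q_c\geq\sum_jq_{c,j}.
\end{equation}
For $\theta>0$, consider the noisy observation $Z_S=\sqrt\theta\,W_S+\Gamma_S$. The next lemma says that a whole star tells us hardly more about one of its edges than the edge itself does.

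\begin{lem}\label{deficit}
We have
$$\int_0^\infty\sum_{S=r,c}\ \sum_{j=0}^d\Exp\,q_{S,j}\big(\Exp[W_j|Z_S]-\Exp[W_j|Z_j]\big)\,d\theta\leq C\eta^{1/2}.$$
\end{lem}
\pf Let $F=\eta^{-1/4}(u,v)+\omega$, and put $F_S=\eta^{-1/4}W_S$. Writing $h$ for differential entropy, we first show that
\begin{equation}\label{entropy}
N^{-1}h(F)\leq h(F_r)+h(F_c)-\sum_jh(F_j)+C\eta .
\end{equation}
Label each vertex by the cube of side $\eta^{10}$ that contains the value of $F$ there, and merge all cubes outside the ball of radius $\eta^{-10}$. There are $\exp(O(\sqrt{\log N}))$ labels. By Lemma \ref{typical}(2), the entropy of this random labelling is at most $N\Exp\mathsf B+2\sqrt N$.

Given $\omega'$, the labels are independent, and the conditional mean of each star frequency is an $\eta^{-C}N^{-1/2}$-Lipschitz function of $\omega'$. By the Gaussian Poincar\'e inequality, the type is within $N^{-1/2+o(1)}$ of its mean, in expected total variation. So we may replace $\Exp\mathsf B$ by the Bethe entropy of the labels of the $F_S$, with error $N^{-1/3}$.

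The merged cubes have probability $O(\eta^{19})$. By the second moment bound, undoing the merging changes the entropies by $O(\eta)$ per vertex. Finally, the entropy of the cube containing a random vector, plus the logarithm of its volume, is at least the differential entropy. By the logarithmic Sobolev inequality on a cube, the excess is at most $C\eta^{20}$ times the Fisher information. For $F_S$ the Fisher information is $O(k\eta^{-2})$, because of $\omega''$. The volume terms cancel, and (\ref{entropy}) follows.

By (\ref{cavity}), the expectation of $q_r(F_r)+q_c(F_c)-\sum_jq_j(F_j)$ is $N^{-1}\Exp\,\mathcal E(F)+O(\eta)$. By (\ref{bethe}) and Lemma \ref{typical}(1), the Gaussian normalizing constants match in the same way. In terms of relative entropy, (\ref{entropy}) thus becomes
\begin{equation}\label{relative}
D(F_r\Vert\Gamma_r)+D(F_c\Vert\Gamma_c)-\sum_jD(F_j\Vert\Gamma_j)\leq\frac{D(F\Vert\omega)}N+C\eta\leq C\eta^{1/2}.
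\end{equation}
In the last step we used $D(F\Vert\omega)=\eta^{-1/2}\mathcal E(u,v)$ and (\ref{null}).

We now apply the integrated de Bruijn identity, in the form given in \cite{Verdu}. For $F_S$ with finite second moment and $Z_S'=\sqrt\theta F_S+\Gamma_S$, it reads
$$D(F_S\Vert\Gamma_S)=\int_0^\infty\Exp\,q_S(\varrho_S)\,d\theta,\qquad\varrho_S=\Exp[F_S|Z'_S]-\frac{\sqrt\theta}{1+\theta}Z'_S .$$
For a star $S$, the vector $\varrho_j$ is the conditional expectation, given $Z'_j$, of the restriction of $\varrho_S$ to the edge $j$. By (\ref{split}) and Pythagoras, the left side of (\ref{relative}) is at least the integral in the lemma, with $F$ in place of $W$. That integral is unchanged by rescaling $F$. $\square$

\subsection{Conditional cumulants}
For a real linear functional $\psi$ on the values at $S$, put $|\psi|^2=\Exp\,\psi(\Gamma_S)^2$. Its {\it direction} is the vector $\xi_\psi=\Exp[\psi(\Gamma_S)\Gamma_S]$. Thus $\psi=2\Re\,q_S(\cdot,\xi_\psi)$ and $|\psi|^2=2q_S(\xi_\psi)$.

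If $S$ is a star, let $\mathsf P_j\psi$ be the functional on the edge $j$ whose direction is the restriction of $\xi_\psi$. It is the conditional expectation of $\psi(\Gamma_S)$ given $\Gamma_j$, so $|\mathsf P_j\psi|\leq|\psi|$. We write $a\cdot u=\Re\langle a,u\rangle$.

A functional $\varphi$ on the edge $j$ is {\it controlled} in the star $S$ if $\varphi^2\leq Cq_{S,j}$. Let $\Vert a\Vert\leq1$ and $|b\cdot v|\leq1$. By Lemma \ref{bounds}, the following functionals are controlled.
\begin{itemize}
\item In a row: $a\cdot u$ on the edges $j\geq1$, and $b\cdot v$ on the edge $0$.
\item In a column: $b\cdot v$ on the edges $j\geq1$, $a\cdot u$ on the edge $0$, and $(A_i^*Y_i^{1/2}a)\cdot u$ on the edge $i\geq1$.
\end{itemize}
Let $\kappa^S$ denote joint cumulants for the conditional law of $W_S$ given $Z_S$. For random variables, $\approx$ means that the difference is $O(\eta^{1/10})$ in $L^2$.

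\begin{lem}\label{master}
Fix $p_0$, and then a small enough $\epsilon>0$. For small $\eta$, there is $\theta\in[\eta^\epsilon,2\eta^\epsilon]$ such that the following hold.
\begin{enumerate}
\item With probability $1-o(1)$ as $\eta\to0$, the conditional law of $W_S$ is within $\theta^{1/3}$ of its unconditional law, in total variation.
\item If $\varphi$ is controlled on the edge $j$ of a star $S$, if $p\leq p_0$, and if $|\psi_i|\leq C$, then
$$\kappa^S(\varphi,\psi_1,\ldots,\psi_p)\approx\kappa^j(\varphi,\mathsf P_j\psi_1,\ldots,\mathsf P_j\psi_p).$$
\end{enumerate}
\end{lem}
\pf The mutual information of $W_S$ and $Z_S$ is at most $\theta\,\Exp q_S(W_S)$. By Pinsker's inequality, (1) follows once we know that $\Exp q_S(W_S)\leq\eta^{-o(1)}$.

Put $E(s)=\Exp\langle u,(g+s)^{-1}u\rangle$, and fix $\delta>0$. By Lemma \ref{bounds}(1) and (\ref{compact}), for $s$ small in terms of $\delta$,
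$$A_j(g+s)A_j^*\leq C(g+\delta s),$$
with $C$ independent of $\delta$. The row equation then gives $E(\delta s)\leq CE(s)+C$, as long as $\delta s\geq\eta$. Iterating, and using that $\delta$ is arbitrary, we get $E(\eta)\leq\eta^{-o(1)}$. Since $g\geq c\eta$ and $X_j\geq g$, this bounds the $u$ part of $\Exp q_S(W_S)$. The $v$ part is symmetric.

For (2), choose $\theta$ for which the integrand in Lemma \ref{deficit} is $O(\eta^{1/2}/\theta)$. The function
$$f(Z_S)=\Exp[\varphi|Z_S]-\Exp[\varphi|Z_j]$$
then has $L^2$ norm $O(\eta^{1/4}\theta^{-1/2})$. By Bayes' formula, differentiating a conditional cumulant in the direction $\xi_\psi$ adds the entry $\sqrt\theta\psi$ to it.

Given $Z_S$, the vectors $\sqrt\theta W_S$ and $-\Gamma_S$ differ by a constant. So for $p\geq2$, in every $L^q$ with $q<\infty$,
\begin{equation}\label{apriori}
\kappa^S(\psi_1,\ldots,\psi_p)=O\big(\theta^{-p/2}|\psi_1|\cdots|\psi_p|\big).
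\end{equation}
Let $\nabla$ be the gradient along the span of the given directions. Expanding in Hermite polynomials of $\Gamma_S$, conditionally on $W_S$, gives
\begin{equation}\label{interp}
\Vert\nabla^pf\Vert_{L^2}^2\leq C\Vert f\Vert_{L^2}\big(\Vert f\Vert_{L^2}+\Vert\nabla^{2p}f\Vert_{L^2}\big).
\end{equation}
By (\ref{apriori}), $\Vert\nabla^{2p}f\Vert_{L^2}=O(\theta^{-1/2})$. The difference in (2) is therefore $O(\eta^{1/8}\theta^{-(p+1)/2})$, which is enough for small $\epsilon$. $\square$

\begin{lem}\label{cumulants}
Consider conditional cumulants on the edge $1$, of order at most $p_0$, with entries $a\cdot u$ or $b\cdot v$ for bounded vectors $a,b$. Let $\epsilon$ be small enough.
\begin{enumerate}
\item If the order is at least $3$, all entries involve $u$, and one of them has the form $a\cdot Ju$, then the cumulant is $\approx0$. The symmetric statement holds for $v$.
\item If both $u$ and $v$ occur, then the cumulant is $O(\eta^{1/30})$ in $L^2$.
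\end{enumerate}
\end{lem}
\pf (1) In a row star, let $\varphi_1=a_1\cdot u_1$, $\varphi_2=a_2\cdot u_2$ and $\psi=a_3\cdot u_1$. Let $\xi=(\xi_0,\ldots,\xi_d)$ be the direction of $\psi$. The direction $\xi'=(-A_1\xi_1,\xi_1,0,\ldots,0)$ has bounded $q_r$, since $X_0^{-1}$ is bounded. It vanishes on the edge $2$, while $\xi-\xi'$ vanishes on the edge $1$.

Apply Lemma \ref{master} to these two parts of $\psi$, with the controlled functionals $\varphi_2$ and $\varphi_1$ respectively. We get $\kappa^r(\varphi_1,\varphi_2,\psi,\ldots)\approx0$. As $\mathsf P_1\varphi_2=a_2\cdot Ju$, one more application gives (1).

(2) Put $\Sigma_j(a,b)=\kappa^j(a\cdot u,b\cdot v)$. Let $\mathsf S$ be the supremum of $\Vert\Sigma_0(a,b)\Vert_{L^2}$ over $\Vert a\Vert\leq1$ and $|b\cdot v|\leq1$. In a row star, $|a\cdot\sum_jA_ju_j|\leq\sqrt\eta$. So (\ref{apriori}) and Lemma \ref{master} give
$$\Sigma_0(a,b)\approx\kappa^r(a\cdot u_0,b\cdot v)\approx-\sum_{j\geq1}\Sigma_j(A_j^*a,b).$$
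In a column star, for $j\geq1$ and with $b'\cdot v=\mathsf P_0(b\cdot v_j)$,
\begin{equation}\label{transport}
\Sigma_j(a,b)\approx\kappa^c(a\cdot u,b\cdot v_j)\approx\Sigma_0(a,b').
\end{equation}
To bound $\mathsf S$, it therefore suffices to bound $\Sigma_0(A_l^*a,b)$ for $l\geq1$.

Since $g'\leq X_0^{-1}=\eta+\sum_{j\geq1}\alpha_j$, the direction of $b\cdot v$ can be written as
$$\sqrt\eta\,\xi_0-\sum_{j\geq1}A_j^*Y_j^{1/2}\xi_j,\qquad\sum_j\Vert\xi_j\Vert^2\leq1 .$$
Each summand is the $v_0$ component of a direction on the column star with bounded $q_c$. Its only other non-zero component is $v_j=Y_j^{1/2}\xi_j$, and there is none for the first summand. Because $d\geq2$, this direction vanishes on some edge $i\geq1$.

Fix $\delta>0$. By the dual form of (\ref{compact}), we can write $A_l^*a=A_i^*Y_i^{1/2}a'+a''$, with $\Vert a'\Vert\leq K$ and $\Vert a''\Vert\leq\delta$. The first part is controlled on both edges $i$ and $0$, so its contribution is $\approx0$. The second contributes at most $C\delta\mathsf S$. Altogether,
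$$\mathsf S\leq C_\delta\,\eta^{1/10}+C\delta\,\mathsf S .$$
Taking $\delta$ small gives $\mathsf S=O(\eta^{1/10})$, and then $\Sigma_1(a,b)\approx0$ by (\ref{transport}). The higher mixed cumulants are derivatives of $\Sigma_1$, and (\ref{apriori}) and (\ref{interp}) bound them. $\square$

\begin{lem}\label{tails}
For every even $q\geq4$ there is $c_q>0$ such that, for $s\geq1$,
$$\Prob(\Vert W_1\Vert>s)+\Prob(\Vert(\mathbf u,\mathbf v)\Vert>s)\leq C_q(s^{-q}+\eta^{c_q}).$$
\end{lem}
\pf Fix a unit vector $a$. We can choose an observation $Z_1$ for which Lemma \ref{master}(1) holds, the conditional second moment of $a\cdot Ju$ is bounded, and its cumulants of orders $3,\ldots,q$ are at most $1$. Its conditional $q$-th moment is then bounded. Hence
$$\Prob(|a\cdot Ju|>s)\leq Cs^{-q}+\theta^{1/3}.$$
By (\ref{compact}) and the compactness of $J$, there are boundedly many unit vectors $a_l$ such that $\Vert A_j\xi\Vert\leq K\sum_l|a_l\cdot J\xi|+\Vert\xi\Vert/(2d^2)$. Put $P(s)=\Prob(\Vert u\Vert>s)$. The row equation gives
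$$P(s)\leq C(s^{-q}+\theta^{1/3})+d\,P(ds).$$
Iterate this $m$ times, where $d^m\asymp\theta^{-1/6}$, and use $P(s)\leq Cs^{-2}$ in the last term. We get $P(s)\leq C(s^{-q}+\theta^{1/6})$. The same holds for $v$. Finally, $\Exp\Vert W_1-(\mathbf u,\mathbf v)\Vert^2\leq C\eta^{1/2}$. $\square$

\subsection{Sparse vectors}
Lemma \ref{tails} says nothing about very rare large values. To exclude them we use a counting argument in the spirit of Burton and Keane \cite{BK}.

\begin{lem}\label{sparse}
There are $c_0,C>0$ with the following property. If $\sigma$ is typical, $N$ is large, and $f$ is supported on at most $c_0N$ columns, then $\Vert f\Vert\leq(\log N)^C\Vert Mf\Vert$. The symmetric statement holds for $M^*$.
\end{lem}
\pf Let $f_1\geq f_2\geq\ldots$ be the non-zero values of $\Vert f(x)\Vert$, and put $b_i=\log(N/i)$. Let $\beta$ be a large constant, and take $c_0$ small in terms of $\beta$. Choose $m$ to maximize $i f_i^2b_i^{-\beta}$. Then
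\begin{equation}\label{maximizer}
\sum_{i>m}f_i^2\leq\frac{mf_m^2b_m}\beta,\qquad\Vert f\Vert^2\leq(\log N)^{\beta+2}mf_m^2,
\end{equation}
and $f_i^2\leq200d\,f_m^2$ for $i\geq m/(100d)$.

Let $\Lambda$ be the set of the $m$ columns with the largest values, and let $\ell=\lfloor cb_m\rfloor$, with $c$ small and independent of $\beta$. Call an edge at $x\in\Lambda$ {\it free} if every non-backtracking path of length at most $2\ell$ that starts from $x$ along it is self-avoiding and meets $\Lambda$ only at $x$. The branch of depth $\ell$ beyond a free edge is a tree. Branches attached to different points of $\Lambda$ are disjoint, since a common vertex would give a forbidden path.

At least $m/10$ points of $\Lambda$ have a free edge. Suppose not. For each point with no free edge, and each edge at that point, choose a shortest forbidden path. Their union has $O(\ell m)$ vertices. Its vertices outside $\Lambda$ have degree at least $2$, and at least $9m/10$ of its vertices have degree at least $3$. The number of edges thus exceeds the number of vertices by at least $2m/5$. For small $c$, this contradicts Lemma \ref{typical}(3).

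Discard the points $x$ for which some $\sigma_jx$, $j\geq1$, has rank less than $m/(100d)$. At least $m/20$ points with a free edge remain. Let $x$ be one of them, with a free edge of colour $j$. Apply (\ref{variational}) with $\eta=1/\ell$ to $\Pi_\eta f$, multiplied by a cutoff that decreases linearly to $0$ along the branch. Since $g'\leq Y_j$,
$$\Vert g'^{1/2}A_jf(x)\Vert^2\leq C\ell^{-1}\big(\Vert f(x)\Vert^2+\Vert f\Vert^2_{\rm branch}\big)+C\ell\,\Vert Mf\Vert^2_{\rm branch}.$$
On the other hand, $f(x)=(Mf)(x)-\sum_{i\geq1}A_if(\sigma_ix)$, with $\Vert f(\sigma_ix)\Vert\leq Cf_m$. The second inequality in (\ref{compact}) gives
$$\Vert f(x)\Vert\leq K\Vert g'^{1/2}A_jf(x)\Vert+K\Vert(Mf)(x)\Vert+f_m/2 .$$
Now use $\Vert f(x)\Vert\geq f_m$ and sum over $x$. We obtain
$$mf_m^2\leq C\ell^{-1}\sum_{i>m}f_i^2+C\ell\,\Vert Mf\Vert^2,$$
with $C$ independent of $\beta$. For large $\beta$, the first term on the right is absorbed by (\ref{maximizer}), and the lemma follows. $\square$

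\subsection{End of proof of Proposition \ref{waves}}
(1) Take $\epsilon$ so small that $\eta^{c_{200}}\leq\theta^{10}$, and let $R=\eta^{-\epsilon/20}$. Lemma \ref{tails} gives the fourth moment bounds, and also $\Prob(\Vert W_1\Vert>R)\leq C\theta^{10}$.

Let $m=\Exp[W_1|Z_1]$. As in (\ref{apriori}), we have $\Exp\Vert W_1-m\Vert^8\leq C\theta^{-4}$. By Cauchy-Schwarz, the expectation of $\Vert W_1-m\Vert^4$ on the event $\Vert W_1\Vert>R$ is $O(\theta^3)$. So we can choose an observation with the following properties:
\begin{itemize}
\item Lemma \ref{master}(1) holds, and $m$ is bounded.
\item Truncation at $R$ changes the conditional moments of order at most $4$ by $O(\theta^3)$.
\item In an orthonormal basis of $\Hs_\eta$, all mixed cumulants of order at most $4$ are $O(\eta^{1/40})$, and the other cumulants of these orders are $\theta^{-O(1)}$.
\end{itemize}
For small $\epsilon$, the conditional moment in (1) then factorizes up to $O(\theta)$. Passing to the unconditional law costs $O(R^4\theta^{1/3})$, and removing the noise costs $O(R^3\eta^{1/4})$. All these errors are $O(1/R)$.

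(2) Let $s=\eta_N^{-c_4/4}$, and let $f$ be the restriction of $u^i$ to the set where its norm exceeds $s$. This set has density $O(s^{-4})$. On the adjacent rows, the discarded values contribute $O(s)$ to $Mf$. Hence $\Vert Mf\Vert_N\leq C\eta_N+C/s$, and Lemma \ref{sparse} gives $\Vert f\Vert_N\to0$. Below the level $s$, Lemma \ref{tails} gives a uniform tail bound of order $4$. This proves uniform integrability. Tightness follows from the row equation and the compactness of the $A_j$.

Take a subsequence along which the laws and $J$ converge. Fix finitely many functionals $a\cdot Ju$, their analogues for $v$, and an order $p_0$. Choose observations as in the proof of Lemma \ref{tails}. The conditional laws then converge to the limit law and have bounded moments up to order $p_0$. By Lemma \ref{cumulants}, and since $p_0$ is arbitrary, the limit has no cumulants of order $\geq3$ and no mixed cumulants in these functionals.

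The limit of $J^*$ has dense range. So the limit law is Gaussian, with $\mathbf u$ and $\mathbf v$ independent. The mean of $\mathbf u$ is annihilated by the invertible operator $\sum_jA_j$, so it is zero. The same holds for $\mathbf v$.

It remains to study the support, and we may take $n=1$. Suppose that $\langle a,\mathbf u\rangle=0$ in the limit. Fix $j\geq1$ and put $a'=A_j^*a$. On a row star, let $\psi$ have the direction with $\xi_j=ga'$, $\xi_0=-A_jga'$, and all other components zero. Then
$$\psi=2(1-\alpha_jg)a'\cdot u_j-2X_0^{-1}A_jga'\cdot u_0$$
has bounded coefficients. Also $\mathsf P_j\psi=2a'\cdot u$, and $\mathsf P_i\psi=0$ for $i\neq0,j$. The row equation and Lemma \ref{master} give
$$\kappa^r(a\cdot u_0,\psi)\approx-2\kappa^j(a'\cdot u,a'\cdot u).$$
The left side tends to $0$ in $L^1$, by uniform integrability. By Lemma \ref{master}(1), it follows that $a'\cdot\mathbf u=0$ in the limit. The same applies to $ia$. So the annihilator of the support is invariant under all the $A_j^*$, and it is $\{0\}$ or $\Hs$. $\square$

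\section{Small singular values}
In this section $M$ denotes the compression $M_{1/N}$. It differs from $I-z\lt_N$, on which we extend it by the identity, by $O(N^{-9})$ in trace norm. Let $s_1\leq s_2\leq\ldots$ be its singular values, with unit vectors satisfying $Mu_\alpha=s_\alpha v_\alpha$.

\subsection{Counting at the scale $1/N$}
For a dyadic $\eta\leq\eta_N^3$, put
$$X=\eta(M^*M+\eta^2)^{-1},\qquad Y=\eta(MM^*+\eta^2)^{-1},\qquad n=\eta\,\Tr X,\qquad L=N\eta .$$
Choose independent uniform rows $y,y'$, and let $x=\sigma_1y$ and $x'=\sigma_1y'$. Put
$$\mathsf X=X_{xx}+X_{x'x'}-X_{xx'}-X_{x'x},$$
and define $\mathsf Y$ in the same way from $Y$, $y$ and $y'$.

\begin{lem}\label{flat}
There is a norm compact set $\mathcal K$ of injective positive operators on $\Hs$ with the following property. Let $\epsilon>0$, let $\sigma$ be typical, and suppose that $n\geq L$. If $n$ and $N$ are large enough, then each of $\frac L{2n}\mathsf X$ and $\frac L{2n}\mathsf Y$ is within $\epsilon$ of $\mathcal K$ with probability at least $0.9$.
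\end{lem}
\pf We argue along a sequence with $n,N\to\infty$. Put $\hat X=LX/n$, so that $\Tr\hat X=N$ and $\Vert\hat X\Vert\leq N/n$. Then $\Exp\Vert\hat X_{xx'}\Vert_2^2\leq1/n$, so the off-diagonal terms are negligible.

Let $u,u'$ be independent complex Gaussian fields with covariance $\hat X$. Their norms $\Vert\cdot\Vert_N$ tend to $1$ in probability, and $\Exp\Vert Mu\Vert_N^2\leq C\eta\log N$. For fixed $a$, the empirical cross moments of $\langle a,u\rangle$ and $\langle a,u'\rangle$, with or without conjugation, have mean square $O(1/n)$. By Proposition \ref{waves}(2), these two functions of $x$ are asymptotically independent.

Apply this to $\exp(-|\langle a,\cdot\rangle|^2)$, and average over $u$ and $u'$. We find that the variance over $x$ of $(1+\langle a,\hat X_{xx}a\rangle)^{-1}$ tends to $0$. By the last assertion of Proposition \ref{waves} and a diagonal argument, the limiting constant is at most $(1+c(a))^{-1}$. Here $c(a)>0$ for $a\neq0$, and $c(a)$ does not depend on the sequence.

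The row equation bounds $\Exp\,\Tr(1-\Pi)\hat X_{xx}$ by $C\sum_{j\geq1}\Vert(1-\Pi)A_j\Vert^2+o(1)$, for every fixed finite rank projection $\Pi$. So along a subsequence, $\hat X_{xx}$ converges in probability to a constant operator $Z$. It has trace at most $1$, obeys these tail bounds, and satisfies $\langle a,Za\rangle\geq c(a)$. Such operators form a compact set. We add the corresponding set for $Y$. $\square$

\begin{propo}\label{wegner}
There is $C$ such that, for every fixed large $L_0$, the following holds with probability at least $1-C/L_0-o(1)$. The tuple $\sigma$ is typical, and
\begin{equation}\label{count}
\#\{\alpha:s_\alpha\leq s\}\leq C(Ns+L_0)\qquad\text{for all }s\leq\eta_0 .
\end{equation}
\end{propo}
\pf For $s\geq\eta_N^3$, this follows from Lemma \ref{typical}(1) and Lemma \ref{bounds}(1). Now fix a dyadic $\eta\leq\eta_N^3$ with $L\geq L_0$. Compose $\sigma_1$ with the transposition of $y$ and $y'$, and mark the new objects with a prime. The map $(\sigma,y,y')\mapsto(\sigma',y,y')$ is a measure preserving involution.

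Let $E=M'-M$. Since $\Vert Y^{1/2}M\Vert\leq\eta^{1/2}$ and $\Vert Y^{1/2}\Vert\leq\eta^{-1/2}$, and similarly for $X'$, we have
\begin{equation}\label{pair}
\Vert\mathsf Y^{1/2}A_1\mathsf X'^{1/2}\Vert=\Vert Y^{1/2}EX'^{1/2}\Vert\leq2 .
\end{equation}
The resolvent identity gives $n'-n=-\Tr(X'E^*YM)-\Tr(M'^*Y'EX)$. Put $S=\Tr\,\mathsf X+\Tr\,\mathsf Y$. Then $\Exp[S|\sigma]\leq8n/L$, and
\begin{equation}\label{lipschitz}
|n'-n|\leq\Vert Y^{1/2}EX'^{1/2}\Vert_1+\Vert Y'^{1/2}EX^{1/2}\Vert_1\leq C\sqrt{SS'} .
\end{equation}

Call $(y,y')$ {\it good} for $\sigma$ if $S\leq200n/L$ and both conclusions of Lemma \ref{flat} hold. For typical $\sigma$ with $n\geq L$, this has probability at least $3/4$. The function $\Vert Z'^{1/2}A_1Z^{1/2}\Vert$ has a positive minimum on $\mathcal K\times\mathcal K$. So if $\epsilon$ is small and $b$ is a large constant, (\ref{pair}) shows that the pair cannot be good for both $\sigma$ and $\sigma'$ when $n,n'\geq bL$.

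Let $P(a)$ be the probability that $\sigma$ is typical and $n\geq a$. Take $a\in[bL+\sqrt L,2bL]$. If the pair is good for $\sigma$, with $n\geq a$ and $n'<a-\sqrt L$, then (\ref{lipschitz}) gives
$$S'\geq cL(n-n')^2/n\geq c'L .$$
By Markov's inequality for $\sigma'$, this event has probability $O(1/L)$. Therefore
$$\tfrac34P(a)\leq\tfrac14P(a-\sqrt L)+C/L+CN^{-c}.$$
Iterating gives $P(2bL)\leq C/L+CN^{-c}$. We conclude by summing over dyadic $\eta$, since $\#\{s_\alpha\leq\eta\}\leq2n$. $\square$

\subsection{The entries of the inverse}
Fix $L_0$, and a deterministic sequence of typical tuples $\sigma$ satisfying (\ref{count}). Let $\hat M$ be obtained from $M$ by replacing each $s_\alpha$ with $\max(s_\alpha,1/N)$, and put $\hat G=\hat M^{-1}$. Pass to a subsequence along which each $Ns_\alpha$ has a limit $\hat s_\alpha\in[0,\infty]$. We discard the indices with $\hat s_\alpha=\infty$. By (\ref{count}), $\sum_\alpha\max(\hat s_\alpha,1)^{-2}<\infty$.

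Let $y_1,\ldots,y_p$ be independent uniform rows, and put $x_i=\sigma_1y_i$. By Proposition \ref{waves}(2), along a further subsequence,
$$\big(\sqrt Nu_\alpha(x_i),\sqrt Nv_\alpha(y_i)\big)_{\alpha,i}\longrightarrow\big(\mathsf U_\alpha(i),\mathsf V_\alpha(i)\big)_{\alpha,i}$$
in law. The limit is a centered Gaussian family. The $2p$ families $\mathsf U(i),\mathsf V(i)$ are independent, their laws do not depend on $i$, and each is orthonormal in $L^2(\Prob;\Hs)$.

\begin{lem}\label{inverse}
There is a bounded operator $\mathsf g$ on $\Hs$, independent of the sequence, such that
$$\hat G_{x_iy_j}\longrightarrow\mathcal G_{ij}:=\delta_{ij}\,\mathsf g+\sum_\alpha\frac{\mathsf U_\alpha(i)\mathsf V_\alpha(j)^*}{\max(\hat s_\alpha,1)}$$
in law for the operator norm, jointly with the above convergence.
\end{lem}
\pf The series converges in $L^2$ for the Hilbert-Schmidt norm, by independence and orthonormality. Let $\chi$ be continuous and increasing, equal to $0$ on $[0,1/2]$ and to $1$ on $[1,\infty)$. Put
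$$G^\eta=\sum_\alpha\chi(s_\alpha/\eta)s_\alpha^{-1}u_\alpha v_\alpha^*,\qquad D=G^{\eta/2}-G^\eta .$$
Fix a dyadic $\eta\leq\eta_0$ with $L=N\eta\geq L_0$. By (\ref{count}), $D$ involves $O(L)$ singular values, all in $[\eta/4,\eta]$. So for independent uniform $x$ and $y$,
\begin{equation}\label{far}
\Exp\Vert D_{xy}\Vert_2^2\leq C/L .
\end{equation}
We claim that, with $\bar\eta=\max(\eta,\eta_N)$,
\begin{equation}\label{near}
\Exp\min\big(1,\Vert D_{\sigma_1y,y}\Vert_2\big)\leq C(\bar\eta^c+L^{-1/2}).
\end{equation}

With independent random signs $\varepsilon_\alpha$, we can write $D_{xy}=\Exp_\varepsilon\,u^\varepsilon(x)v^\varepsilon(y)^*$. Here $u^\varepsilon=\sqrt{N/L}\sum\varepsilon_\alpha u_\alpha$, and $v^\varepsilon$ is the analogous sum with bounded weights. These vectors satisfy (\ref{null}) at the scale $\bar\eta$.

Let $\tilde D$ be defined in the same way, from the vectors truncated at $R=\bar\eta^{-c}$. Expand its squared norm using two independent copies of the signs. Proposition \ref{waves}(1) gives
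$$\Exp_y\Vert\tilde D_{\sigma_1y,y}\Vert_2^2\leq\Exp_{x,y}\Vert\tilde D_{xy}\Vert_2^2+C/R,\qquad\Exp_{x,y}\Vert\tilde D_{xy}\Vert_2^4\leq C .$$
Outside a proportion $O(R^{-1/4})$ of the vertices, $\Exp_\varepsilon\Vert u^\varepsilon(x)\Vert^2$ and $\Exp_\varepsilon\Vert v^\varepsilon(y)\Vert^2$ are at most $R^{1/4}$. There, Khintchine's inequality and $\Vert\xi-\tilde\xi\Vert\leq\Vert\xi\Vert^2/R$ give $\Vert D_{xy}-\tilde D_{xy}\Vert_2\leq CR^{-1/2}$. The remaining pairs are handled by the fourth moment bound. With (\ref{far}), this proves (\ref{near}).

For fixed $\eta$, the operator $G^\eta$ is a continuous function of $M^*M$, multiplied by $M^*$. By polynomial approximation and Lemma \ref{typical}(4), $G^\eta_{x_iy_j}\to\delta_{ij}\mathsf g_\eta$ in probability, where $\mathsf g_\eta$ is the corresponding block on the tree. By (\ref{near}), $\mathsf g_\eta$ has a limit $\mathsf g$ as $\eta\to0$ dyadically.

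Now sum (\ref{far}) and (\ref{near}) over dyadic scales, using $\eta_N^c\log N\to0$. For $N\eta\asymp L$, we find that $G^\eta_{x_iy_j}-\delta_{ij}\mathsf g\to0$ in probability, when $N\to\infty$ and then $L\to\infty$. The operator $\hat G-G^\eta$ involves only $O(L)$ singular vectors. It produces the series. $\square$

\subsection{End of proof of Theorem \ref{lsv}}
Let $h$ be the number of $s_\alpha<1/N$. By (\ref{count}) it is bounded in terms of $L_0$, and we may assume that it is constant. Choose a prime $p$ larger than this bound, such that $I+(\omega-1)\mathsf gA_1$ is invertible for every $p$-th root of unity $\omega$. This is possible because $\mathsf gA_1$ is compact. Note that $p$ depends only on $L_0$.

Replace $\sigma_1y_i=x_i$ by $\sigma_1'y_i=x_{i+1}$, with indices modulo $p$. If the $y_i$ are not distinct, do nothing. Let $M'$ be the new matrix. We claim that
\begin{equation}\label{claim}
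N^{-1}\Vert M'^{-1}\Vert\quad\text{is bounded in probability.}
\end{equation}

Let $\mathsf C$ be the cyclic shift on $\C^p$, and put $\mathsf D=A_1\otimes(\mathsf C-I)$. Then $M'=\hat M+\mathsf E\mathsf W\mathsf F^*$, where
$$\mathsf E=\big((e_{y_i})_i,(v_\alpha/\sqrt N)_{\alpha\leq h}\big),\qquad\mathsf F=\big((e_{x_i})_i,(u_\alpha/\sqrt N)_{\alpha\leq h}\big),$$
and $\mathsf W=\mathsf D\oplus\mathrm{diag}(Ns_\alpha-1)$. Here $e_x$ is the inclusion of $\Hs$ at the vertex $x$. We have $\Vert\hat G\Vert\leq N$. By (\ref{count}), $\hat G\mathsf E$ and $\mathsf F^*\hat G$ have norm $O(\sqrt N)$ in probability. By Woodbury's identity, (\ref{claim}) follows if the limit in law of $I+\mathsf F^*\hat G\mathsf E\mathsf W$ is almost surely invertible.

Let $\mathsf U,\mathsf V:\C^h\to\Hs^p$ have the columns $\mathsf U_\alpha,\mathsf V_\alpha$ for $\alpha\leq h$. Put $\mathsf S=\mathrm{diag}(\hat s_\alpha)_{\alpha\leq h}$ and $\mathcal G_0=\mathcal G-\mathsf U\mathsf V^*$. By Lemma \ref{inverse} and one row operation, the limit operator has the Fredholm determinant
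$$\Psi=\det\begin{pmatrix}I+\mathcal G_0\mathsf D&-\mathsf U\\ \mathsf V^*\mathsf D&\mathsf S\end{pmatrix}.$$

Express the Gaussian families linearly in terms of independent standard real Gaussians $\xi_1,\xi_2,\ldots$. Use disjoint sets of variables for the $2p$ families. Then $\Psi$ is real analytic in any finite set of these variables, when the others are fixed. So $\{\Psi=0\}$ is a tail event, up to null sets, and it has probability $0$ or $1$.

If it has probability $1$, then $\Psi$ vanishes at every finitely supported $\xi$. Indeed, by analyticity we may prescribe the first $m$ variables. The contribution of the others to $\mathsf U$, $\mathsf V$ and $\mathcal G_0$ tends to $0$ in $L^2$ as $m\to\infty$, because the series for $\mathcal G$ contains no squares $\xi_i^2$.

It remains to find a finitely supported $\xi$ with $\Psi(\xi)\neq0$. Replace $\xi$ by $\epsilon\xi$, and let $\epsilon\to0$. Then $\mathcal G_0\to\mathsf g\otimes I$, and $I+(\mathsf g\otimes I)\mathsf D$ is invertible by the choice of $p$. Let $\mathsf U^0,\mathsf V^0$ consist of the $h_0$ columns with $\hat s_\alpha=0$. By Schur's formula, the coefficient of $\epsilon^{2h_0}$ in $\Psi$ is a non-zero multiple of
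$$\det\Big(\mathsf V^{0*}\,\mathsf D\big(I+(\mathsf g\otimes I)\mathsf D\big)^{-1}\mathsf U^0\Big).$$
This expression is holomorphic in $\mathsf U^0$ and antiholomorphic in $\mathsf V^0$. So it suffices to make it non-zero when each $\mathsf U^0(i)$ and $\mathsf V^0(i)$ ranges over the complex span of its possible values. After a Fourier transform in $i$, the matrix becomes
$$\sum_{\omega^p=1,\ \omega\neq1}\mathsf V_\omega^*\mathsf T_\omega\mathsf U_\omega,\qquad\mathsf T_\omega=(\omega-1)A_1\big(I+(\omega-1)\mathsf gA_1\big)^{-1}\neq0,$$
where the $\mathsf U_\omega$ and $\mathsf V_\omega$ range freely over the same spans.

For $0\neq a\in\C^{h_0}$, the vectors $\mathsf U_\omega a$ are dense in $\Hs$, by Proposition \ref{waves}(2) applied to $\sqrt N\sum_\alpha a_\alpha u_\alpha$. The same holds for $\mathsf V_\omega$. Suppose that a partial sum over $\omega$ has a kernel vector $a$ and a cokernel vector $a'$. We can choose the next term small, with $\langle\mathsf V_\omega a',\mathsf T_\omega\mathsf U_\omega a\rangle\neq0$. This increases the rank. Since $p-1\geq h_0$, we reach full rank. This proves (\ref{claim}).

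We now let $\sigma$ be random again. The sequence above was arbitrary, and $M'$ has the same law as $M$. So for any $\epsilon_N\to0$, Proposition \ref{wegner} gives
$$\limsup_{N\to\infty}\Prob(Ns_1\leq\epsilon_N)\leq C/L_0 .$$
As $L_0$ is arbitrary, the bound on the least singular value follows.

Finally, suppose that (\ref{count}) holds and that $s_1\geq N^{-2}$. With $\eta=\eta_N$,
$$0\leq\sum_\alpha\log\Big(1+\frac{\eta^2}{s_\alpha^2}\Big)\leq C\big(N\eta+L_0\log N+N\eta^2\log N\big)=o(N).$$
Together with Lemma \ref{typical}(1), this gives $N^{-1}\log|\det M|=\Phi(t)+o(1)$. The truncation error $O(N^{-9})$ affects neither conclusion. $\square$

\section{The Weyl law and two examples}
\noindent{\it Proof of Corollary \ref{weyl}}. The operators $\lt_N$ are uniformly bounded, and $\nu$ gives no mass to circles. So the convergence follows from Theorem \ref{main}.

Suppose that $e^t\rho<1$. By multiplicativity and rotation invariance,
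$$2n\,\Phi(t)=\log\Delta(I-z^{2n}\lt_\infty^{2n})\leq e^{2nt}\,\tau|\lt_\infty^{2n}|\leq e^{2nt}\sum_{|w|=n}\Vert T_w\Vert_2^2\longrightarrow0 .$$
So $\Phi(t)=0$.

Conversely, suppose that $\Phi'(t)=0$, and consider one admissible block. By (\ref{Pj}), $\sum_{j\geq1}\Tr(g\alpha_j)\to0$. Since $g$ is bounded, (\ref{cavity}) gives $g^{1/2}Y_0g^{1/2}\geq1-o(1)$. Therefore
$$\sum_{j\geq1}A_jgA_j^*\leq Y_0^{-1}\leq(1+o(1))g .$$
As $g$ is positive definite on $\Hs_\eta$, the compressed map $Z\mapsto\sum_{j\geq1}A_jZA_j^*$ has spectral radius at most $1+o(1)$. The spectral radius is continuous on compact operators, so $e^t\rho^{(i)}\leq1$ for every block. Proposition \ref{reduction} gives $e^t\rho\leq1$.

It remains to estimate $\Phi'$ for large $t$. Multiply $T_2,\ldots,T_d$ by a complex parameter. The logarithm of the determinant is subharmonic and radial in this parameter, so it is at least its value at $0$. By Jensen's formula,
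$$\Phi(t)\geq\sum_{n\geq0}\log^+\big|e^{t+G_1(p_1)}m_1^n\big|\geq ct^2 .$$
The exponential decay of singular values gives $\Phi(t)\leq Ct^2$. By convexity, $\Phi'(t)$ lies between two positive multiples of $t$. $\square$

\noindent{\bf Continued fractions}. For Mayer's operator with digits at most $d$, the squared modulus of the weight on the limit set is $|\gamma_j'|^{2\Re\, s}$. Let $\delta$ be the dimension of the limit set. By Bowen's formula, $\rho>1$ exactly when $\Re\, s<\delta/2$. In that case the number of eigenvalues of $\lt_N$ outside the unit disc is asymptotic, in probability, to $\Phi'(0)N$, with $\Phi'(0)>0$. For $\Re\, s\geq\delta/2$, it is $o(N)$ in probability.

\noindent{\bf A non-injective branch}. Let $\Omega_0$ be the unit disc, and take $G_1=G_2=0$, $\gamma_1(z)=z/2$ and $\gamma_2(z)=z^2/2$. Then $T_1z^n=2^{-n}z^n$ and $T_2z^n=2^{-n}z^{2n}$. So $\lt_N$ is block triangular, with diagonal blocks $U_1+U_2$ and $2^{-n}U_1$ for $n\geq1$. For every $N$, at least $N$ eigenvalues lie on the circle $|\zeta|=1/2$. No limit of the normalized counting measures can therefore be absolutely continuous.

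\end{document}
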